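\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumerate,booktabs}
\usepackage[authoryear]{natbib}
\usepackage{tcolorbox}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\poly}{poly}
\newcommand{\eol}{\textsc{EndOfLine}}
\newcommand{\housing}{\textsc{HousingMarket}}
\newcommand{\rkkm}{\textsc{RainbowKKM}}
\newtcolorbox{problem}[1]{colback=white,colbacktitle=white,coltitle=black,boxrule=0.3mm,title={#1}}

\title{The Approximability of Rainbow-KKM and the Housing Market}
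\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Rainbow-KKM problem, which underlies competitive equilibrium in housing markets with income effects, is PPAD-complete when the error is exponentially small. We show that it nevertheless has an approximation scheme, for arbitrary KKM coverings. With $n$ agents and $L_1$ error $\varepsilon$, a solution can be found in time $n^{O(\log n/\varepsilon^2)}$. If a fixed fraction of the agents may be left out, randomized polynomial time suffices for every fixed $\varepsilon$. Both results come from a dimension-free version of Gale's Rainbow-KKM lemma. The first extends the Lipton--Markakis--Mehta bound for Nash equilibria to all KKM coverings. It is optimal up to the constant in the exponent: for small $\varepsilon$ and $n\ge\varepsilon^{-3}$, every randomized algorithm needs $n^{\Omega(\log n/\varepsilon^2)}$ queries. For housing markets in which a known total discount $W\ge1$ induces every agent to demand a house, we obtain time $n^{O(W^2\log n/\varepsilon^2)}$, and a matching query lower bound when $W/\varepsilon$ is large and $n\ge(W/\varepsilon)^4$. Without a bound on $W$, exponentially many queries are needed even for a small constant error.
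\end{abstract}

\section{Introduction}

Markets in which each participant wants one indivisible object have competitive equilibria under very weak assumptions. The existence theorem of \citet{gale} allows income effects and lets the appeal of a house depend on all prices. Its proof rests on the Rainbow-KKM lemma, an extension of the Knaster--Kuratowski--Mazurkiewicz lemma in which each of $n$ agents has her own covering of the simplex. \citet{lqt} showed that the two associated search problems, \housing{} and \rkkm{}, are PPAD-complete. Their hard instances have three agents and an exponentially small error $\varepsilon$. This leaves open what happens with many agents and moderate accuracy, and they close by asking for algorithms that approximate equilibria. Their own algorithm for \rkkm{} searches a triangulation with on the order of $(n/\varepsilon)^{n-1}$ queries. An exponential dependence on $n$ looks unavoidable, because Brouwer's problem on the cube requires it even for constant error \citep{babichenko,rubinstein}.

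In this paper, we show that it can be avoided, and we determine what replaces it. \rkkm{} can be solved in time
\[
n^{O(\log n/\varepsilon^2)},
\]
where the error is measured in the $L_1$ norm, as in \citet{lqt}, and the coverings are arbitrary (Theorem~\ref{thm:qptas}). If a fraction $\delta$ of the agents may be left out, a randomized algorithm runs in time $\poly(n)\cdot\exp(O(\varepsilon^{-2}\log^2\frac1{\varepsilon\delta}))$ (Theorem~\ref{thm:eptas}). We prove unconditional query lower bounds that match both exponents up to a constant factor. They do so when $\varepsilon$ is below an absolute constant and, respectively, $n\ge\varepsilon^{-3}$ or $1/n\le\delta\le\varepsilon^3$ (Theorem~\ref{thm:lower}). For constant $\varepsilon$, then, the query complexity of \rkkm{} is neither polynomial nor exponential. It becomes exponential at $\varepsilon\approx n^{-1/2}$, up to logarithmic factors.

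Constant $L_1$ error is coarse when $n$ is large, and our solutions have few non-zero coordinates. It is, however, the accuracy at which Nash equilibria of bimatrix games are usually approximated, and that problem is a special case of \rkkm{}. So is finding an approximate equilibrium of any excess demand function whose coordinates are Lipschitz in $L_1$. Our results show that the quasi-polynomial running time of \citet{lmm} does not depend on bilinearity, since the KKM boundary condition alone implies it. For Lipschitz excess demand functions that running time is optimal in the oracle model.

The reduction of \citet{lqt} from \housing{} to \rkkm{} divides the error by $n^2$, so it does not preserve approximation schemes. We measure the loss by a parameter of the market that we call its \emph{spread} $W$: a total discount, summed over houses, that suffices to make every agent demand some house. Every market has spread $n$. With spread $W\ge1$, an $\varepsilon$-equilibrium can be found in time $n^{O(W^2\log n/\varepsilon^2)}$, and this is optimal when $W/\varepsilon$ is large and $n\ge(W/\varepsilon)^4$. Unrestricted markets need $2^{\Omega(n)}$ queries even for small constants $\varepsilon$ and $\delta$. Table~\ref{table:results} collects the bounds.

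\begin{table}[tb]
\centering
\begin{tabular}{l|cc}
\toprule
Problem & all agents & all but a fraction $\delta$\\
\midrule
\rkkm{} & $n^{\Theta(\log n/\varepsilon^2)}$ & $\exp(\Theta(\log^2(1/\delta)/\varepsilon^2))$\\
\housing{}, spread $W\ge1$ & $n^{\Theta(W^2\log n/\varepsilon^2)}$ & $\poly(n)$ for fixed $W,\varepsilon,\delta$\\
\housing{}, unrestricted & $2^{\Omega(n)}$ & $2^{\Omega(n)}$\\
\bottomrule
\end{tabular}
\caption{Randomized \textbf{query complexity} with $n$ agents and error $\varepsilon$. The upper bounds are also running times. The first row is for small $\varepsilon$ and $n\ge\varepsilon^{-3}$. Its second entry is for $1/n\le\delta\le\varepsilon^3$ and omits a factor $\poly(n)$ from the upper bound. The lower bound in the second row needs large $W/\varepsilon$ and $n\ge(W/\varepsilon)^4$. The third row is for small constants $\varepsilon,\delta$ and even $n$.}
\label{table:results}
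\end{table}

The algorithms search a coarse grid, and the main step is to show that this grid contains a solution. The usual argument samples from an exact solution. It fails here, because a small sample can be at $L_1$ distance almost $2$ from the point it was drawn from. We instead replace each covering set by the set of points whose \emph{samples} are close to it on average. The key observation is that these new sets again form a KKM covering. Gale's lemma, applied to them, provides the right point to sample from. For the lower bounds, we build a hard Brouwer function that takes only sparse values. Sparsity lets a small number of linear inequalities certify that a point is almost fixed, and each inequality becomes one covering set.

Three lines of earlier work are relevant. The first concerns the hardness of Sperner's lemma and its relatives \citep{hpv,papadimitriou,dqs}. \citet{rubinstein} proves that on the cube, hardness persists with constant error and with a small constant fraction of the coordinates exempted. \citet{grrs} prove that on the simplex it is hard to find even three colors close together, when the error is exponentially small. Theorem~\ref{thm:eptas} shows that on the simplex with the $L_1$ norm, the two relaxations together make the problem easy.

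The second concerns sparse approximate equilibria. The sampling method of \citet{althofer} and \citet{lmm} has been extended to other norms and to Lipschitz payoffs in $L_p$ with $p\ge2$ \citep{barman,dfs}, and recently to variational inequalities given by polynomials of fixed degree \citep{bccf}. Corollary~\ref{cor:vi} covers all operators on the simplex whose coordinates are Lipschitz in $L_1$. Closest to our argument are the purification theorems of \citet{kalai} and \citet{as}, from which we take the idea of solving a smoothed problem and then using concentration of measure. The upper bound in Corollary~\ref{cor:vi} could also be derived from the latter theorem. Our lemma applies to arbitrary closed coverings, provides an assignment, and has a bound that does not involve the dimension.

The third concerns quasi-polynomial lower bounds for bimatrix games \citep{bpr,rubinstein}, whose dependence on $\varepsilon$ was recently studied by \citet{golowich}. Those results apply to explicit games, but they rest on complexity hypotheses and lose lower-order factors in the exponent. Ours apply to coverings given by oracles, and are unconditional and tight up to a constant in the exponent.

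\paragraph{Organization.} Section~\ref{sec:problems} defines the two problems. Section~\ref{sec:lemma} proves the dimension-free Rainbow-KKM lemma, and Section~\ref{sec:algorithms} derives the approximation schemes. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:housing} treats the housing market, and Section~\ref{sec:conclusion} lists open questions.

\paragraph{Computational models.} Sets are accessed through membership tests. These are oracles in the \emph{black-box model} and polynomial-time algorithms in the \emph{white-box model}. In our upper bounds a test counts as one step. Randomized algorithms must succeed with probability at least $2/3$. An instance of \eol{} is a loopless directed graph with in- and out-degrees at most one, together with a known source of out-degree one. A query to a vertex returns its neighbors. The task is to find an \emph{end}, that is, a vertex of total degree one other than the known source. The problem is PPAD-complete when the vertices are bit strings and the neighbors are computed by circuits \citep{papadimitriou}.

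\paragraph{Notation.} Let $[n]=\{1,\dots,n\}$, let $e^j$ be the $j$-th unit vector, and let $\Delta_{n-1}$ be the set of probability vectors in $\R^n$. We write $\|\cdot\|$ for the $L_1$ norm. Distances and Lipschitz constants refer to this norm unless we say otherwise. The support of $x$ is $\supp x$, and $t_+=\max\{t,0\}$. For non-zero vectors $a,a'$, the triangle inequality gives
\begin{equation}\label{eq:normalize}
\left\|\frac{a}{\|a\|}-\frac{a'}{\|a'\|}\right\|\le\frac{2\|a-a'\|}{\|a\|}.
\end{equation}

\section{The Rainbow-KKM and Housing Market problems}\label{sec:problems}

We use the problems of \citet{lqt}, with an extra parameter $\delta$ for the fraction of agents that may be left out. Their problems are the case $\delta=0$.

\subsection{The \rkkm{} problem}

A \emph{KKM covering} of $\Delta_{n-1}$ is a family of closed sets $C_1,\dots,C_n\subseteq\Delta_{n-1}$ such that every $x\in\Delta_{n-1}$ lies in $C_j$ for some $j\in\supp x$. Each agent $i\in[n]$ has a KKM covering $C^i$. One can think of $x$ as dividing a unit of money among $n$ houses, and of $C^i_j$ as the divisions at which agent $i$ would choose house $j$.

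\begin{lemma}[\citealp{gale}]\label{lem:gale}
For any KKM coverings $C^1,\dots,C^n$ of $\Delta_{n-1}$, there are a point $x$ and a permutation $\pi$ of $[n]$ with $x\in C^i_{\pi(i)}$ for all $i$.
\end{lemma}

\begin{problem}{\rkkm{}}
\textbf{Input:} Parameters $\varepsilon\in(0,\frac14)$ and $\delta\in[0,1)$. Membership tests for KKM coverings $C^1,\dots,C^n$ of $\Delta_{n-1}$.

\textbf{Output:} A point $x\in\Delta_{n-1}$ and a permutation $\pi$ such that $\dist(x,C^i_{\pi(i)})\le\varepsilon$ for all but at most $\delta n$ agents $i$.
\end{problem}

We call a point of $C^i_j$ within distance $\varepsilon$ of $x$ a \emph{witness} for the pair $(i,j)$.

\subsection{The housing market}

There are $n$ agents and $n$ houses. Agent $i$ has preference sets $P^i_0,\dots,P^i_n$ whose union is $\R^n$. She demands house $j$ at prices $p\in P^i_j$, and is content with no house at prices $p\in P^i_0$. Gale's assumptions are that, for each agent,
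\begin{enumerate}[(i)]
\item the preference sets are closed,
\item house $j$ is not demanded when $p_j\ge1$,
\item some house is demanded at every $p\in[0,1]^n$ that has a zero coordinate.
\end{enumerate}

\begin{problem}{\housing{}}
\textbf{Input:} Parameters $\varepsilon\in(0,\frac14)$ and $\delta\in[0,1)$. Membership tests for preference sets satisfying (i) to (iii).

\textbf{Output:} Prices $p$ and a permutation $\pi$ such that $\dist(p,P^i_{\pi(i)})\le\varepsilon$ for all but at most $\delta n$ agents $i$.
\end{problem}

\begin{definition}
A market has \emph{spread} $W$ with respect to \emph{ceilings} $M\in(0,1]^n$ if no agent demands house $j$ when $p_j\ge M_j$, and every agent demands some house whenever $0\le p\le M$ and $\|M-p\|\ge W$.
\end{definition}

By (ii) and (iii), every market has spread $n$ with respect to $M=\mathbf 1$. When we speak of markets with spread $W$, both $W$ and $M$ are part of the input.

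\section{A dimension-free Rainbow-KKM lemma}\label{sec:lemma}

Let $\G_{n,m}$ be the \emph{grid} of points in $\Delta_{n-1}$ whose coordinates are multiples of $1/m$. Each grid point has at most $m$ non-zero coordinates, and $|\G_{n,m}|\le\min\{n^m,(m+1)^n\}$. We are interested in $m\ll n$. In that range the vertices of a full-dimensional cell can be far apart, so Sperner's lemma for a triangulation does not give the following result.

\begin{theorem}\label{thm:sparse}
Let $C^1,\dots,C^n$ be KKM coverings of $\Delta_{n-1}$, let $m\ge2$ and let $0<\delta<1$. There are a point $x\in\G_{n,m}$ and a permutation $\pi$ such that, for all but at most $\delta n$ agents $i$,
\[
\dist\bigl(x,\;C^i_{\pi(i)}\cap\G_{n,m}\bigr)\le4\sqrt{\frac{\ln(m/\delta)}{m}}.
\]
\end{theorem}

A \emph{sample} from $y\in\Delta_{n-1}$ is the random grid point $X=\frac1m\sum_{l=1}^me^{J_l}$, where $J_1,\dots,J_m$ are drawn independently from the distribution $y$. Changing one draw moves $X$ by at most $2/m$. So for every $1$-Lipschitz function $f$ and every $t\ge0$, the bounded differences inequality \citep{mcdiarmid} gives
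\begin{equation}\label{eq:concentration}
\Pr[f(X)\ge\E f(X)+t]\le e^{-mt^2/2}
\quad\text{and}\quad
\Pr[f(X)\le\E f(X)-t]\le e^{-mt^2/2}.
\end{equation}
Let $f_{ij}(x)=\dist(x,C^i_j\cap\G_{n,m})$. This function is finite, since $e^j\in C^i_j$, and it is $1$-Lipschitz. Writing $\E_y$ for the expectation over a sample from $y$, we define
\[
\rho=\frac2m+\sqrt{\frac{2\ln m}{m}},
\qquad
D^i_j=\{y\in\Delta_{n-1}\mid\E_yf_{ij}(X)\le\rho\}.
\]

\begin{lemma}\label{lem:smooth}
For each agent $i$, the sets $D^i_1,\dots,D^i_n$ form a KKM covering.
\end{lemma}
\begin{proof}
The sets are closed because $\E_yf_{ij}(X)$ is a polynomial in $y$. Fix $y$, and suppose that $\E_yf_{ij}(X)>\rho$ for every $j\in\supp y$. By the lower tail in \eqref{eq:concentration},
\begin{equation}\label{eq:rare}
\Pr[f_{ij}(X)\le2/m]<1/m\qquad\text{for every }j\in\supp y.
\end{equation}
For $l\in[m]$, let $X^l$ be obtained from $X$ by replacing $J_l$ with a fresh draw. Then $X^l$ is a sample from $y$ that is independent of $J_l$, and $\|X-X^l\|\le2/m$. If $X\in C^i_{J_l}$, then $f_{iJ_l}(X^l)\le2/m$. Conditioning on $J_l$ and applying \eqref{eq:rare} to $X^l$, we get $\Pr[X\in C^i_{J_l}]<1/m$.

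By a union bound over $l$, with positive probability $X$ lies in none of $C^i_{J_1},\dots,C^i_{J_m}$. But $\supp X=\{J_1,\dots,J_m\}$, so this contradicts the assumption that $C^i$ is a KKM covering.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
By Lemmas~\ref{lem:gale} and~\ref{lem:smooth}, there are $y$ and $\pi$ with $\E_yf_{i\pi(i)}(X)\le\rho$ for every $i$. Let $t=\sqrt{2\ln(1/\delta)/m}$. By the upper tail in \eqref{eq:concentration}, each agent has $f_{i\pi(i)}(X)>\rho+t$ with probability at most $\delta$. Hence for some outcome $x$ of the sample this happens to at most $\delta n$ agents. Finally, $2/m\le2\sqrt{(\ln m)/m}$ for $m\ge2$, and $\sqrt{2a}+\sqrt{2b}\le2\sqrt{a+b}$ for $a,b\ge0$. Thus $\rho+t\le4\sqrt{\ln(m/\delta)/m}$.
\end{proof}

With $\delta=\frac1{2n}$, no agent is left out. Let $m(n,\varepsilon)$ be the least $m\ge2$ with $4\sqrt{\ln(2mn)/m}\le\varepsilon$, so that $m(n,\varepsilon)=O(\varepsilon^{-2}\log(n/\varepsilon))$.

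\begin{corollary}\label{cor:sparse}
Every instance of \rkkm{} with $\delta=0$ has a solution $(x,\pi)$ in which $x$ and a witness for each pair $(i,\pi(i))$ lie in $\G_{n,m(n,\varepsilon)}$.
\end{corollary}

The proof uses the sets $C^i_j$ only at grid points, so it also gives a form of Sperner's lemma. Color every multiset of $m\ge2$ elements of $[n]$ with one of its members. Then some multiset can be given any of the $n$ colors by replacing at most $2\sqrt{m\ln(2mn)}$ of its elements.

\section{Approximation schemes for \rkkm{}}\label{sec:algorithms}

We first search the whole grid. We then show that a small random face of the simplex suffices if a few agents may be left out.

\subsection{Satisfying all agents}

\begin{theorem}\label{thm:qptas}
For $n\ge2$, \rkkm{} with $\delta=0$ can be solved deterministically in time $n^{O(\log n/\varepsilon^2)}$.
\end{theorem}
\begin{proof}
Let $m=m(n,\varepsilon)$, and test every point of $\G_{n,m}$ for membership in every set $C^i_j$. For each grid point $x$, form the bipartite graph of the pairs $(i,j)$ that have a witness on the grid. By Corollary~\ref{cor:sparse}, one of these graphs has a perfect matching, and this gives a solution. The running time is polynomial in $n$, $m$ and $|\G_{n,m}|$. If $\varepsilon\ge1/n$, then $|\G_{n,m}|\le n^m=n^{O(\log n/\varepsilon^2)}$. Otherwise $|\G_{n,m}|\le(m+1)^n=\exp(O(n\log\frac1\varepsilon))=\exp(O(\varepsilon^{-2}))$.
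\end{proof}

Hence \rkkm{} with constant $\varepsilon$ is not PPAD-hard, unless all of PPAD can be solved in quasi-polynomial time. The theorem also applies to variational inequalities, without any monotonicity assumption.

\begin{corollary}\label{cor:vi}
Let $F:\Delta_{n-1}\to[-1,1]^n$ have $1$-Lipschitz coordinates, and let $\varepsilon\in(0,\frac14)$. A point $x$ with $\max_jF_j(x)\le x\cdot F(x)+\varepsilon$ can be found with $n^{O(\log n/\varepsilon^2)}$ evaluations of $F$ and arithmetic operations.
\end{corollary}
\begin{proof}
The sets $C_j=\{x\mid F_j(x)\le x\cdot F(x)\}$ form a KKM covering, and $F_j(x)-x\cdot F(x)$ is $3$-Lipschitz. Apply Theorem~\ref{thm:qptas} to $n$ copies of this covering, with error $\varepsilon/3$.
\end{proof}

If $F$ is an excess demand function obeying Walras's law $x\cdot F(x)=0$, the corollary finds prices at which no good has excess demand above $\varepsilon$. For a bimatrix game $(A,B)$ with payoffs in $[0,1]$, let $x$ be a distribution over pairs of actions, with marginals $x'$ and $x''$, and put $F_{(a,b)}(x)=\frac12((Ax'')_a+(B^\top x')_b)$. Then $\max_jF_j(x)-x\cdot F(x)$ is the mean of the two players' regrets at $(x',x'')$, and we recover the running time of \citet{lmm}.

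\subsection{Satisfying most agents}

\begin{theorem}\label{thm:eptas}
For $\delta>0$, \rkkm{} can be solved by a randomized algorithm in time
\[
\poly(n)\cdot\exp\left(O\left(\frac1{\varepsilon^2}\log^2\frac1{\varepsilon\delta}\right)\right),
\]
where the polynomial does not depend on $\varepsilon$ or $\delta$.
\end{theorem}

The idea is to consider $K$ random agents and $K$ random houses. This small instance has a solution that is determined by only $m\ll K$ of the houses. As in sample compression arguments \citep{lw}, such a solution cannot fit the sample unless it also fits most of the population.

Let $K=\lceil c(\varepsilon\delta)^{-3}\rceil$, $m=m(K,\varepsilon)$ and $B=K^m\ge|\G_{K,m}|$. Since $m\ln K=O(\varepsilon^{-2}\log^2K)$, a large enough absolute constant $c$ ensures that
\begin{equation}\label{eq:K}
m\le\delta K/2\qquad\text{and}\qquad Be^{-\delta^2K/4}\le\tfrac1{10}.
\end{equation}
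Let $\theta=1/(10B^2K^2)$. For a list of houses $h\in[n]^K$, define the $1$-Lipschitz map $\phi_h:\Delta_{K-1}\to\Delta_{n-1}$ by $\phi_h(w)=\sum_tw_te^{h_t}$.

The algorithm draws $h\in[n]^K$ uniformly at random. For each $w\in\G_{K,m}$, with support $S$, it examines the candidate $x=\phi_h(w)$ as follows.
\begin{enumerate}
\item For each pair $(i,j)$, each index $t\in[K]\setminus S$ and each $w'\in\G_{K,m}$ with $\|w-w'\|\le\varepsilon$, it runs $\lceil\theta^{-1}\ln(10n^2)\rceil$ independent \emph{trials}. A trial draws a list $h'$ that agrees with $h$ on $S$, has $h'_t=j$, and is uniformly random elsewhere. It succeeds if $\phi_{h'}(w')\in C^i_j$.
\item It computes a maximum matching among the pairs that had a successful trial.
\end{enumerate}
The algorithm returns the candidate with the largest matching, and extends that matching to a permutation. Since $\phi_{h'}(w)=x$, every successful trial exhibits a witness.

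\begin{proof}[Proof of Theorem~\ref{thm:eptas}]
The running time is $\poly(n,B)$, as required. For $w\in\G_{K,m}$ with support $S$, let $E_w$ be the bipartite graph of the pairs $(i,j)$ for which, for some admissible $t$ and $w'$, a single trial succeeds with probability at least $\theta$. This graph depends on $h$ only through the entries $h_S$. We show that with probability at least $\frac8{10}$, some $E_w$ has a matching of size at least $(1-\delta)n$. Given $h$ and such a $w$, the trials find all edges of $E_w$ with probability at least $\frac9{10}$, so this proves the theorem.

For the analysis, draw an independent uniform list of agents $a\in[n]^K$. For each $w$, choose a minimum vertex cover of $E_w$ as a function of $h_S$. Let it consist of agents $U_w$ and houses $V_w$, and put
\[
Y_w=|\{s\in[K]\mid a_s\in U_w\}|+|\{t\in[K]\setminus S\mid h_t\in V_w\}|.
\]
We exclude two bad events.

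The first is that $\phi_h(w')\in C^{a_s}_{h_t}$ and $(a_s,h_t)\notin E_w$ for some $w,w',s,t$ with $\|w-w'\|\le\varepsilon$ and $t\notin S$. Fix $w,w',s,t$, and condition on $h_S$, $a_s$ and $h_t$. Then $h$ is distributed like the list $h'$ in a trial for the pair $(a_s,h_t)$, so the event has probability at most $\theta$. The union bound gives $B^2K^2\theta=\frac1{10}$.

The second is that $|U_w|+|V_w|<(1-\delta)n$ and $Y_w\ge K-m$ for some $w$. Fix $w$, and condition on a value of $h_S$ for which the first inequality holds. Then $Y_w$ is a sum of at most $2K$ independent indicators, and its mean is at most $(1-\delta)K$. By Hoeffding's inequality, it exceeds its mean by $\delta K/2$ or more with probability at most $e^{-\delta^2K/4}$. By \eqref{eq:K}, the second event also has probability at most $\frac1{10}$.

Suppose that neither event occurs. For each $s\in[K]$, the sets $\phi_h^{-1}(C^{a_s}_{h_t})$ with $t\in[K]$ form a KKM covering of $\Delta_{K-1}$, because $\supp\phi_h(w)=\{h_t\mid t\in\supp w\}$. Corollary~\ref{cor:sparse} gives $w\in\G_{K,m}$, a permutation $\tau$ of $[K]$, and points $w^s\in\G_{K,m}$ with $\|w-w^s\|\le\varepsilon$ and $\phi_h(w^s)\in C^{a_s}_{h_{\tau(s)}}$.

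At least $K-m$ indices $s$ have $\tau(s)\notin\supp w$. For each of them $(a_s,h_{\tau(s)})\in E_w$, as the first event does not occur. So $a_s\in U_w$ or $h_{\tau(s)}\in V_w$. Since $\tau$ is injective, $Y_w\ge K-m$. As the second event does not occur, the minimum vertex cover of $E_w$ has size at least $(1-\delta)n$. By K\H{o}nig's theorem, so does its maximum matching.
\end{proof}

\section{Lower bounds for \rkkm{}}\label{sec:lower}

We now show that the exponents in Section~\ref{sec:algorithms} cannot be improved.

\begin{theorem}\label{thm:lower}
There are constants $\varepsilon_0,C_0>0$ with the following property. Let $N=\min\{n,1/\delta\}$, with $N=n$ if $\delta=0$. If $\varepsilon\le\varepsilon_0$ and $N\varepsilon^2\ge C_0$, then every randomized algorithm for \rkkm{} makes
\[
\exp\bigl(\Omega(\varepsilon^{-2}\log^2(N\varepsilon^2))\bigr)
\]
queries, even if all coverings are identical. With $N=n$, the same bound holds for the problem of Corollary~\ref{cor:vi}, even if $F$ obeys Walras's law.
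\end{theorem}

We may take $\varepsilon_0\le1/C_0$. If $N\ge\varepsilon^{-3}$, then $N\varepsilon^2\ge N^{1/3}\ge C_0$, and the bound is $\exp(\Omega(\varepsilon^{-2}\log^2N))$. It therefore matches Theorem~\ref{thm:qptas} for $n\ge\varepsilon^{-3}$, and the exponential factor of Theorem~\ref{thm:eptas} for $1/n\le\delta\le\varepsilon^3$. At $\varepsilon=\sqrt{C_0/n}$ and $\delta=0$, it is $2^{\Omega(n)}$.

The construction has two integer parameters $k,r\ge1$. Let $\ell=kr$, and let $\Sigma$ be an alphabet of size $2^k$. Let $V\subseteq\Sigma^\ell$ be a code in which distinct words differ in at least $\ell/2$ positions. We start from an \eol{} instance with vertex set $V$ and known source $w^0$.

\subsection{A Brouwer function with sparse values}

Following \citet{hpv} and \citet{rubinstein}, we use the code to draw the graph as a curve, and move points along it. Their functions make small steps, which would not give sparse values. Ours first projects a point onto the curve, in the spirit of the Lipschitz maps without approximate fixed points of \citet{ls}.

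We begin by subdividing the graph. Replace each non-isolated vertex $w$ by a path $(1,w)\to(2,w)\to(3,w)$, and each edge $w\to w'$ by $(3,w)\to(1,w')$. Add a new known source $o$ with an edge to $(1,w^0)$. Every end of the new graph has the form $(c,w)$ for an end $w$ of the old one. We say that $o$ is in \emph{layer} $0$ and that $(c,w)$ is in layer $c$. Any three consecutive vertices lie in different layers.

Let $\Delta_J$ be the simplex with coordinates $J=\{o\}\cup([3]\times[\ell]\times\Sigma)$. Coordinate $o$ is in layer $0$, and coordinate $(c,a,\sigma)$ is in layer $c$ and at \emph{position} $a$. Represent the vertices by the points
\[
z^o=e^o,\qquad z^{(c,w)}=\frac1\ell\sum_{a\in[\ell]}e^{(c,a,w_a)}.
\]
Let $\Gamma$ be the union of the segments $[z^u,z^v]$ over all edges $u\to v$. For a point $y$ on such a segment, call an endpoint \emph{heavy} if its weight in $y$ is at least $\frac12$.

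\begin{lemma}\label{lem:curve}
Let $u$ be a heavy vertex of $y\in\Gamma$. If $y'\in\Gamma$ and $\|y-y'\|<\frac12$, then every edge whose segment contains $y'$ is incident to $u$.
\end{lemma}
\begin{proof}
Suppose that $y'$ lies on an edge not incident to $u$. At most one endpoint of this edge is in the layer of $u$, and none is if $u=o$. By the distance of the code, $y'$ vanishes on at least half of the support of $z^u$. The point $y$ has mass at least $\frac14$ on these coordinates. As both points are probability vectors, $\|y-y'\|\ge\frac12$.
\end{proof}

In particular, segments meet only at common endpoints, so $\Gamma$ is a union of disjoint paths and cycles. Let $D$ be the distance along $\Gamma$, with edges of length $1$. Then $\|y-y'\|\le2D(y,y')$. For $t\in[-1,1]$, let $\Phi_t(y)$ be the point reached by moving from $y$ a signed distance $t$ along $\Gamma$, stopping if the path runs out. We have
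\[
D(\Phi_t(y),\Phi_{t'}(y'))\le D(y,y')+|t-t'|.
\]

Next we define the projection. Let $\eta=\frac1{100}$, let $d(x)=\dist(x,\Gamma)$, and let $U=\{x\in\Delta_J\mid d(x)\le4\eta\}$. For a vertex $u$, let $\mu_u(x)$ be the total mass of $x$ in the layer of $u$, and put $\omega_u(x)=(\mu_u(x)-2\eta)_+$. For $x\in U$, choose an edge $u\to v$ containing a point $y$ with $\|x-y\|\le4\eta$, and set
\[
\gamma(x)=\frac{\omega_u(x)z^u+\omega_v(x)z^v}{\omega_u(x)+\omega_v(x)}.
\]

\begin{lemma}\label{lem:projection}
The point $\gamma(x)$ does not depend on the choices made, and $\|\gamma(x)-x\|\le16\eta$. If $x,x'\in U$ and $\|x-x'\|\le\eta$, then $D(\gamma(x),\gamma(x'))\le3\|x-x'\|$.
\end{lemma}
\begin{proof}
The masses of $x$ and $y$ on any set of coordinates differ by at most $2\eta$. So $\omega$ vanishes on all layers except those of $u$ and $v$. The denominator in the definition of $\gamma(x)$ therefore equals the sum $\Omega(x)$ of $\omega$ over all four layers, and $1-6\eta\le\Omega(x)\le1$. The numerator has mass $\Omega(x)$, and is coordinatewise at most $y$ and at most $\gamma(x)$. Hence $\|\gamma(x)-y\|\le12\eta$, and $\|\gamma(x)-x\|\le16\eta$.

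Now let $y,y'$ be the points chosen for $x,x'$. Then $\|y-y'\|\le9\eta<\frac12$, so by Lemma~\ref{lem:curve} both chosen edges are incident to a heavy vertex of $y$. Parametrize the edges at this vertex by their signed distance from it. Let $\omega_+$ and $\omega_-$ be the values of $\omega$ on the layers of its successor and its predecessor, taken to be $0$ if that neighbor does not exist. Then $\gamma(x)$ has parameter
\[
\frac{\omega_+(x)-\omega_-(x)}{\Omega(x)},
\]
and the same formula holds for $x'$. Taking $x'=x$ shows that $\gamma$ is well defined. The numerator and denominator are $1$-Lipschitz, and their ratio lies in $[-1,1]$. So the two parameters differ by at most $2\|x-x'\|/(1-6\eta)\le3\|x-x'\|$.
\end{proof}

Let $t(x)$ be $3-2d(x)/\eta$ clipped to $[-1,1]$, and let $\lambda(x)$ be $3-d(x)/\eta$ clipped to $[0,1]$. Define $H:\Delta_J\to\Delta_J$ by $H(x)=z^o$ outside $U$, and
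\[
H(x)=(1-\lambda(x))\,z^o+\lambda(x)\,\Phi_{t(x)}(\gamma(x))\qquad\text{for }x\in U.
\]
Thus points within $\eta$ of the curve are sent one edge forward, and points at distance $2\eta$ are sent one edge backward. Points at distance $3\eta$ or more are sent to the source.

\begin{lemma}\label{lem:brouwer}
The function $H$ has the following properties.
\begin{enumerate}[(a)]
\item It is $606$-Lipschitz, and $H(x)$ has at most two non-zero coordinates at each position.
\item It can be evaluated with $O(1)$ queries to the \eol{} instance.
\item From any $x$ with $\|H(x)-x\|<\eta$, an end can be found with $O(1)$ queries.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The value $H(x)$ is a mixture of $z^o$ and a point of $\Gamma$, which gives the sparsity. By convexity of $\Delta_J$, it suffices to check the Lipschitz bound when $\|x-x'\|\le\eta$. If both points have $d\ge3\eta$, then $H(x)=H(x')$. Otherwise both lie in $U$, and
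\begin{align*}
\|H(x)-H(x')\|&\le2|\lambda(x)-\lambda(x')|+2D(\gamma(x),\gamma(x'))+2|t(x)-t(x')|\\
&\le(2/\eta+6+4/\eta)\,\|x-x'\|.
\end{align*}

(b) Suppose that $x\in U$, and let $u$ be a heavy vertex of a nearest point $y\in\Gamma$. If $u=(c,w)$, form a word by choosing, at each position, a symbol whose coordinate in layer $c$ of $x$ is largest. Each position at which this word differs from $w$ contributes at least $\frac1{2\ell}$ to $\|x-y\|$. So there are at most $8\eta\ell<\ell/4$ such positions, and unique decoding recovers $w$.

For an arbitrary $x$, we decode in each of the three layers. Together with $o$ this gives at most four candidate vertices, and we query their edges. The distance from $x$ to these segments is at least $d(x)$, with equality if $x\in U$. We thus learn whether $x\in U$. If so, we also learn $d(x)$ and an edge containing a nearest point. Querying the adjacent edges then determines $H(x)$.

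(c) We use repeatedly that $H(x)\in\Gamma$ implies $d(x)<\eta$. This rules out $d(x)\ge3\eta$, so $x\in U$. Let $u\to v$ be the edge found in (b), and write $\gamma(x)=(1-\alpha)z^u+\alpha z^v$. By Lemma~\ref{lem:projection},
\begin{equation}\label{eq:close}
\|\gamma(x)-H(x)\|<17\eta<\tfrac12.
\end{equation}
Suppose that neither $u$ nor $v$ is an end.

If $d(x)\le2\eta$, then $H(x)\in\Gamma$, so $d(x)<\eta$ and $t(x)=1$. The vertex $v$ has a successor $v^+$, and $H(x)=(1-\alpha)z^v+\alpha z^{v^+}$. The layers of $u$ and $v^+$ contribute $1-\alpha$ and $\alpha$ to the distance in \eqref{eq:close}, a contradiction.

If $d(x)>2\eta$, then $t(x)=-1$. We cannot have $u=o$, since then $H(x)=z^o\in\Gamma$. So $u$ has a predecessor $u^-$, and $H(x)$ is a mixture of $z^o$ and $(1-\alpha)z^{u^-}+\alpha z^u$. It has no mass in the layer of $v$, and mass at most $\alpha$ in the layer of $u$. The distance in \eqref{eq:close} is then at least $\alpha+(1-2\alpha)_+\ge\frac12$, again a contradiction.
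\end{proof}

\subsection{Testing closeness to a sparse point}

Measuring an $L_1$ distance exactly takes exponentially many linear functionals. We show that few suffice, at the cost of a factor $O(\sqrt r)$, when one of the two points is a value of $H$. These functionals play the role that the hide-and-seek game of \citet{althofer} plays in \citet{bpr}.

\begin{lemma}\label{lem:tests}
There is a list $\mathcal R$ of $O(r4^k)$ vectors in $\{-1,1\}^J$, depending only on $k$ and $r$, such that
\[
\max_{R\in\mathcal R}R\cdot(x-h)\ge\frac{\|x-h\|}{56\sqrt r}
\]
whenever $x,h\in\Delta_J$ and $h$ has at most two non-zero coordinates at each position. A list of $O(r^28^k)$ vectors with this property can be constructed in time $\poly(r,2^k)$.
\end{lemma}
\begin{proof}
Let $q=4r2^k$. We first find a list $\mathcal T$ of vectors in $\{-1,1\}^q$ such that
\begin{equation}\label{eq:khintchine}
\frac1{|\mathcal T|}\sum_{T\in\mathcal T}|T\cdot v|\ge\frac{\|v\|_2}{16}\qquad\text{for all }v\in\R^q.
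\end{equation}
If $T$ has uniform and four-wise independent entries, then $\E(T\cdot v)^2=\|v\|_2^2$ and $\E(T\cdot v)^4\le3\|v\|_2^4$. By the Paley--Zygmund inequality, the event $|T\cdot v|\ge\|v\|_2/2$ has probability at least $\frac3{16}$. So an explicit four-wise independent sample space of size $O(q^2)$ \citep{abi} satisfies \eqref{eq:khintchine}.

For a shorter list, note that these events are unions of two half-spaces, so they form a set system of VC dimension $O(q)$. By the theorem of \citet{vc}, there is a list of $O(q)$ sign vectors in which the frequency of every such event is within $\frac1{16}$ of its probability. All these frequencies are at least $\frac18$, which gives \eqref{eq:khintchine}.

Split the positions into $k$ blocks of $r$. This splits $J$ into $k$ groups of at most $q$ coordinates each, where $o$ joins the first group. Identify each group with a subset of $[q]$. For each $T\in\mathcal T$ and $\tau\in\{-1,1\}^k$, let $\mathcal R$ contain the vector that equals $\tau_gT$ on group $g$.

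Let $v=x-h$, and let $v^g$ be its restriction to group $g$. The negative entries of $v$ have total absolute value $\|v\|/2$. They lie in the support of $h$, which has at most $2r+1\le3r$ elements in each group. By \eqref{eq:khintchine} and the Cauchy--Schwarz inequality,
\[
\max_{R\in\mathcal R}R\cdot v=\max_{T\in\mathcal T}\sum_g|T\cdot v^g|\ge\frac1{16}\sum_g\|v^g\|_2\ge\frac{\|v\|}{32\sqrt{3r}}\ge\frac{\|v\|}{56\sqrt r}.\qedhere
\]
\end{proof}

\subsection{The reduction from \eol{}}

We combine $H$ and $\mathcal R$ into an excess demand function with one good for each coordinate and one for each vector in $\mathcal R$. The form of this function follows the symmetrization of zero-sum games \citep{gkt}. Let $n_0=|J|+|\mathcal R|$ and $L=10^4$.

\begin{lemma}\label{lem:demand}
Let $n\ge n_0$, and partition $[n]$ into $n_0$ classes of size at least $\lfloor n/n_0\rfloor$. There is a function $Z:\Delta_{n-1}\to[-3,3]^n$ with the following properties.
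\begin{enumerate}[(a)]
\item We have $p\cdot Z(p)=0$ for all $p$. Each $Z_j$ is $L$-Lipschitz, and $Z_j=Z_{j'}$ if $j$ and $j'$ are in the same class.
\item The vector $Z(p)$ can be evaluated with $O(1)$ queries to the \eol{} instance.
\item If $\varepsilon\sqrt r\le10^{-9}$, then from any $p$ with $\max_jZ_j(p)\le L\varepsilon$, an end can be found with $O(1)$ queries.
\end{enumerate}
\end{lemma}
\begin{proof}
It suffices to treat $n=n_0$. For larger $n$, we add up the coordinates of $p$ within each class, evaluate the function for $n_0$, and give each $j$ the value of its class. This preserves (a) to (c).

Write $p=(\xi,\zeta)$ with $\xi\in\R^J$ and $\zeta\in\R^{\mathcal R}$, and let
\[
s=\|\xi\|,\qquad x=\frac{\xi+(\frac14-s)_+\,e^o}{\max\{s,\frac14\}},\qquad h=H(x).
\]
For $R\in\mathcal R$ and $j\in J$, define
\begin{align*}
Z_R(p)&=\sum_{j\in J}(R_j-R\cdot h)\,\xi_j+(2s-1)s,\\
Z_j(p)&=-\sum_{R\in\mathcal R}(R_j-R\cdot h)\,\zeta_R-(2s-1)(1-s).
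\end{align*}
These values lie in $[-3,3]$. Since $\|\zeta\|=1-s$, all terms cancel in $p\cdot Z(p)$. By \eqref{eq:normalize}, $x$ is a $16$-Lipschitz function of $p$. So each coordinate of $Z$ has Lipschitz constant at most $2+16\cdot606+3\le L$. This proves (a), and (b) follows from Lemma~\ref{lem:brouwer}(b).

For (c), let $\beta=L\varepsilon\le10^{-5}/\sqrt r$. Average the inequalities $Z_j(p)\le\beta$ over $j\in J$ with weights $h_j$. The sums over $\mathcal R$ vanish, and we get $(1-2s)(1-s)\le\beta$. Hence $1-2s\le2\beta$. In particular $s\ge\frac14$, so $\xi=sx$. The inequality $Z_R(p)\le\beta$ now reads
\[
s\,\bigl(R\cdot(x-h)+2s-1\bigr)\le\beta,
\]
which gives $R\cdot(x-h)\le6\beta$ for every $R\in\mathcal R$. By Lemma~\ref{lem:tests}, $\|x-H(x)\|\le336\beta\sqrt r<\eta$. Lemma~\ref{lem:brouwer}(c) now finds an end.
\end{proof}

It remains to choose the parameters.

\begin{proposition}\label{prop:hard}
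There is a constant $C_0$ with the following property. Let $\varepsilon\le10^{-9}$ and $n\ge N\ge C_0/\varepsilon^2$. Then the construction can be carried out so that every class has more than $n/N$ elements, and so that every randomized algorithm needs $\exp(\Omega(\varepsilon^{-2}\log^2(N\varepsilon^2)))$ evaluations of $Z$ to find a point $p$ with $\max_jZ_j(p)\le L\varepsilon$.
\end{proposition}
\begin{proof}
Let $r=\lfloor10^{-18}\varepsilon^{-2}\rfloor\ge1$. With the shorter list from Lemma~\ref{lem:tests}, we have $n_0\le c\,r4^k$ for an absolute constant $c$. Let $k$ be the largest integer with $c\,r4^k\le N/3$. If $C_0$ is large, then so is $k$, and $k=\Omega(\log(N\varepsilon^2))$. Each class has at least $\lfloor3n/N\rfloor>n/N$ elements.

At most $2^\ell2^{k\ell/2}$ words lie within Hamming distance $\ell/2$ of a given word. So for $k\ge4$, choosing codewords greedily gives
\[
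|V|\ge2^{k\ell/2-\ell}\ge2^{k^2r/4}.
\]

By Lemma~\ref{lem:demand}, it now suffices to recall why \eol{} needs $\Omega(|V|)$ randomized queries. Take a uniformly random Hamiltonian path starting at $w^0$. After $Q$ queries that miss its last vertex, the known edges split $V$ into at least $|V|-2Q$ subpaths. Apart from the one containing $w^0$, these occur in uniformly random order. So the next query, or the output, is the last vertex with probability at most $1/(|V|-2Q-1)$. For large $|V|$, an algorithm with at most $|V|/10$ queries therefore succeeds with probability less than $\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $Z$ from Proposition~\ref{prop:hard}, and give every agent the sets $C_j=\{p\in\Delta_{n-1}\mid Z_j(p)\le0\}$. They are closed, and they form a KKM covering because $p\cdot Z(p)=0$. A solution $(p,\pi)$ leaves out at most $\delta n\le n/N$ agents. So every class contains some $j$ with $\dist(p,C_j)\le\varepsilon$, and hence with $Z_j(p)\le L\varepsilon$. By Lemma~\ref{lem:demand}(a), this inequality holds for all $j$, and the bound follows. For the problem of Corollary~\ref{cor:vi}, take $F=Z/L$.
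\end{proof}

\subsection{The white-box model}\label{sec:whitebox}

\begin{theorem}\label{thm:whitebox}
Consider \rkkm{} in the white-box model, with $\delta=0$ and identical coverings.
\begin{enumerate}[(a)]
\item For every fixed $\kappa>0$, the problem is PPAD-hard on instances with $\varepsilon\ge n^{-\kappa}$.
\item Suppose that for $\varepsilon=10^{-9}$ it can be solved in time $n^{o(\log n)}$ times a polynomial in the input size. Then \eol{} on $b$-bit vertices can be solved in time $2^{o(b)}$ times a polynomial in the input size.
\end{enumerate}
\end{theorem}
\begin{proof}
If $\ell=kr\le2^k$, we can take for $V$ the Reed--Solomon code of polynomials of degree at most $\ell/2$ over the field with $2^k$ elements. It has at least $2^{k^2r/2}$ words, and fewer than $\ell/4$ errors can be corrected in polynomial time. For $b\le k^2r/2$, we encode the $b$-bit vertices as codewords and leave the other codewords isolated. We use the explicit list from Lemma~\ref{lem:tests}, so $n_0=O(r^28^k)$.

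The distance from a point to a segment is the minimum of a convex piecewise linear function of one variable. All other steps in evaluating $H$ and $Z$ are decoding, circuit evaluations, rational operations and comparisons. So $Z$ can be evaluated exactly at rational points, and an end recovered, in time polynomial in $n$ and the input size. We use the coverings from the proof of Theorem~\ref{thm:lower}.

For (a), take $r=b$, the least $k\ge2$ with $kr\le2^k$, and $\varepsilon=10^{-9}/r$. Then $n_0=\poly(b)$, and we can choose $n=\poly(b)$ with $n\ge\max\{n_0,\varepsilon^{-1/\kappa}\}$. For (b), take $r=1$ and $k=\lceil\sqrt{2b}\,\rceil$. Then $n=n_0=2^{\Theta(\sqrt b)}$, so $n^{o(\log n)}=2^{o(b)}$.
\end{proof}

\section{Approximability of \housing{}}\label{sec:housing}

We now transfer the upper and lower bounds to markets with spread $W$. We then show that some restriction of this kind is needed.

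\subsection{Markets with bounded spread}

\begin{theorem}\label{thm:housing-upper}
For $n\ge2$, \housing{} with spread $W\ge1$ can be solved deterministically in time $n^{O(W^2\log n/\varepsilon^2)}$. For $\delta>0$, it can be solved by a randomized algorithm in time $\poly(n)\cdot\exp(O(W^2\varepsilon^{-2}\log^2\frac W{\varepsilon\delta}))$.
\end{theorem}
\begin{proof}
Define the $W$-Lipschitz map $\psi:\Delta_{n-1}\to[0,1]^n$ by $\psi(x)_j=(M_j-Wx_j)_+$, and let $C^i_j=\psi^{-1}(P^i_j)$. These sets are closed. For each $x$, either $\psi(x)$ has a zero coordinate or $\|M-\psi(x)\|=W$. In both cases agent $i$ demands some house $j$ at $\psi(x)$. This house has $\psi(x)_j<M_j$, so $x_j>0$. Hence each $C^i$ is a KKM covering. The map $\psi$ takes a solution of \rkkm{} with error $\varepsilon/W$ to a solution of \housing{} with error $\varepsilon$. Now apply Theorems~\ref{thm:qptas} and~\ref{thm:eptas}.
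\end{proof}

\begin{theorem}\label{thm:housing-lower}
Consider \housing{} with $\delta=0$, identical preferences and spread $W\ge1$.
\begin{enumerate}[(a)]
\item If $W/\varepsilon$ exceeds a suitable absolute constant and $n\ge(W/\varepsilon)^4$, then every randomized algorithm makes $n^{\Omega(W^2\log n/\varepsilon^2)}$ queries.
\item For every fixed rational $\varepsilon\in(0,\frac14)$ and every fixed $\kappa>0$, the white-box problem is PPAD-hard on instances with $W\le n^\kappa$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\varepsilon'=4\varepsilon/W<1$. Take a function $Z$ as in Lemma~\ref{lem:demand} whose classes have more than $2W$ elements. The closed sets
\[
C_j=\{x\in\Delta_{n-1}\mid x_j\ge\varepsilon'/(4n)\text{ and }Z_j(x)\le\varepsilon'\}
\]
cover the simplex. Indeed, the coordinates below $\varepsilon'/(4n)$ have total mass at most $\varepsilon'/4$. So an uncovered point would have $x\cdot Z(x)\ge\varepsilon'(1-\varepsilon'/4)-3\varepsilon'/4>0$.

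For $p\in[0,1]^n$, let $u(p)=\mathbf 1-p$ be the vector of discounts. Give every agent the preference sets $P_0=\R^n$ and $P_j=P_j'\cup P_j''$, where
\begin{align*}
P_j'&=\{p\in[0,1]^n\mid\|u(p)\|\le W\text{ and }p_j=0\},\\
P_j''&=\{p\in[0,1]^n\mid\|u(p)\|\ge W\text{ and }u(p)/\|u(p)\|\in C_j\}.
\end{align*}
These sets are closed, and $p_j<1$ on $P_j$. A point of the cube lies in some $P_j$ with $j\in[n]$ if it has a zero coordinate or if $\|u(p)\|\ge W$. So (i) to (iii) hold, and the market has spread $W$ with ceilings $\mathbf 1$.

Let $(p,\pi)$ be a solution. We may assume that $p\in[0,1]^n$, since clipping $p$ to the cube does not increase its distance to any $P_j$ with $j\in[n]$. Every house $j$ has a point $p^j\in P_j$ with $\|p-p^j\|\le\varepsilon$. If $p^j\in P_j'$, then $u(p)_j\ge1-\varepsilon$ and $\|u(p)\|\le W+\varepsilon$. So this happens for at most $(W+\varepsilon)/(1-\varepsilon)<2W$ houses.

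Every class therefore contains a house $j$ with $p^j\in P_j''$. In particular $u(p)\ne0$, and we let $x=u(p)/\|u(p)\|$. For such a house, \eqref{eq:normalize} gives $\dist(x,C_j)\le2\varepsilon/W=\varepsilon'/2$. Thus $Z_j(x)\le\varepsilon'+L\varepsilon'/2\le L\varepsilon'$. As this holds in every class, $\max_jZ_j(x)\le L\varepsilon'$.

For (a), apply Proposition~\ref{prop:hard} with error $\varepsilon'$ and $N=n/(2W)$. Its hypotheses hold and it gives the stated bound, because $N\varepsilon'^2=8n\varepsilon^2/W^3\ge n^{1/4}\ge W/\varepsilon$. For (b), choose $k$ and $r$ as in the proof of Theorem~\ref{thm:whitebox}(a). Take $W=10^9r$, so that $\varepsilon'\sqrt r\le10^{-9}$, and take $n=\poly(b)$ with $n\ge\max\{3Wn_0,W^{1/\kappa}\}$.
\end{proof}

\subsection{Unrestricted markets}

Without a bound on the spread, prices range over a cube, and leaving out a few agents no longer helps. We derive this from the following result.

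\begin{theorem}[\citealp{rubinstein}]\label{thm:rubinstein}
There are constants $\alpha,\Lambda>0$ with the following property. Given an oracle for a function $f:[0,1]^d\to[0,1]^d$ that is $\Lambda$-Lipschitz in the Euclidean norm, every randomized algorithm needs $2^{\Omega(d)}$ queries to find $z$ with $\frac1d\sum_a(f_a(z)-z_a)^2\le\alpha$.
\end{theorem}

\begin{theorem}\label{thm:unrestricted}
There are constants $\varepsilon,\delta>0$ for which every randomized algorithm for \housing{} with an even number $n$ of agents makes $2^{\Omega(n)}$ queries.
\end{theorem}
\begin{proof}
Let $n=2d$. For each $a\in[d]$ there are two houses $a^+,a^-$ and two agents of type $a$. For $p\in[0,1]^n$, let $z(p)_a$ be $2(p_{a^+}-p_{a^-})$ clipped to $[0,1]$. An agent of type $a$ values house $a^\pm$ at $\frac12\pm\frac14f_a(z(p))$, and all other houses at $0$. Her utility for a house is its value minus its price. At $p\in[0,1]^n$ she demands the houses of highest utility, provided that this utility is non-negative. We set $P^i_0=\R^n$. Assumptions (i) to (iii) hold, a membership test needs one query to $f$, and all utilities are $(1+\Lambda/2)$-Lipschitz in $p$.

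Let $(p,\pi)$ be a solution, where again we may assume that $p\in[0,1]^n$. An agent's \emph{regret} is her highest utility for a house at $p$, minus her utility for the house she receives. It is at most $(2+\Lambda)\varepsilon$ if she is not left out, and at most $2$ in any case. So the total regret $\varrho$ is at most $((2+\Lambda)\varepsilon+2\delta)n$.

Let $u_a^\pm$ be the utility of type $a$ for house $a^\pm$ at $p$. Whoever receives $a^\pm$ gets utility at most $u_a^\pm$. Hence, with $z=z(p)$,
\[
\varrho\ge\sum_a\bigl(2\max\{u_a^+,u_a^-\}-u_a^+-u_a^-\bigr)=\sum_a|u_a^+-u_a^-|\ge\frac12\sum_a|f_a(z)-z_a|.
\]
It follows that $\frac1d\sum_a(f_a(z)-z_a)^2\le4((2+\Lambda)\varepsilon+2\delta)$. This is at most $\alpha$ for small constants $\varepsilon$ and $\delta$, so Theorem~\ref{thm:rubinstein} applies.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Every family of KKM coverings has a sparse approximate Rainbow-KKM solution. For small $\varepsilon$ and $n\ge\varepsilon^{-3}$, enumerating sparse points is an optimal black-box algorithm, up to the constant in the exponent. The same method applies to housing markets with small spread, whereas unrestricted markets need exponentially many queries. So \housing{} and \rkkm{}, although equivalent under polynomial-time reductions, differ sharply in how well they can be approximated.

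Three questions remain. First, near $\varepsilon=n^{-1/2}$ our exponents $\varepsilon^{-2}\log^2n$ and $\varepsilon^{-2}\log^2(n\varepsilon^2)$ differ by logarithmic factors. What is the query complexity in that range? Second, our bounds for $\delta>0$ do not match when $\delta$ is fixed and $\varepsilon$ tends to zero. Does the exponent still grow like $\varepsilon^{-2}$? Third, the spread is a strong restriction when there are many houses. Which other conditions on preferences lead to approximation schemes for markets with income effects?

\end{document}
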